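# Provable Bounds for Learning Dense Deep Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Bhaskara, Ge and Ma showed that a random multilayer threshold network of width $n$ can be learnt from samples of its bottom layer, provided its degree is at most $n^{1/5}$ and all its hidden layers are very sparse. We remove the sparsity assumption. For every fixed depth and every degree $n^\gamma$ with $0<\gamma<1/2$, we learn almost all such networks in polynomial time, even when about half the nodes of every layer fire. Weights in $\{\pm1\}$ are recovered exactly. For weights in $[-1,1]$, the generated distribution is learnt to any inverse polynomial statistical distance.

In a dense network the hidden values may be impossible to infer from the output. Our algorithm is still layerwise, but it passes *moments* upward instead of samples. It obtains them by applying the majority polynomial to noisy estimates of each hidden node.

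## 1 Introduction

Must a deep net be reversible in order to be learnable? Arora, Bhaskara, Ge and Ma [ABGM14] studied a generative net with $\ell$ hidden layers of threshold gates, wired at random with degree $d$. They proved that each layer is a denoising autoencoder. Their algorithm learns the bottom layer, runs it in reverse to obtain samples of the next layer, and repeats.

This plan needs sparse layers. The fraction of firing nodes grows by a factor of about $d/2$ per layer, so they require the top density $\rho_\ell$ to satisfy $\rho_\ell(d/2)^\ell=O(1)$. Every hidden layer then has density $O(1/d)$, and at degree $n^\gamma$ the depth cannot exceed $1/\gamma$. If more layers are added, the density saturates near $1/2$ and the unique neighbor property behind their encoder is lost. Indeed, a dense layer may have no encoder of any kind (Section 8).

We show that these networks can be learnt nonetheless. Our result allows any fixed depth, any top density from slightly above $d/n$ up to $1/2$, and any degree $n^\gamma$ with $0<\gamma<1/2$. The depth and the degree are no longer tied to each other.

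**Context.** The closest work is [ABGM14], and we know of no later guarantee for this model without its sparsity assumption. Related algorithms handle deep *linear* sparse nets [NP13], one noisy-OR layer [AGMR17], and one ReLU layer [WDS19]. Allen-Zhu and Li [AL23] learn deep generators that have sparse activations and an observed image at every level. For worst-case ReLU generators, one hidden layer is already hard for statistical query algorithms [CLL22].

Recovering the moments of hidden variables is an established strategy. It has been used for linear hierarchies [AHJK13], and for models in which each hidden variable has a child with no other parent [CL14, HHS15]. Layerwise identifiability of discrete deep models is studied in [LG25]. In our setting the gates are nonlinear, every child has about $d$ parents, and the layers do not shrink. Majority voting over unreliable copies goes back to von Neumann [vN56], and tracking the overlap of two inputs through random layers is a familiar technique [DFS16]. Other borrowed ideas are credited where they are used.

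## 2 Definitions and Results

We use the model of [ABGM14]. There are hidden layers $h^{(\ell)},\dots,h^{(1)}\in\{0,1\}^n$ and an observed layer $y\in\mathbb R^n$. The top layer is uniform among vectors with $k=\rho_\ell n$ ones. The other layers are

$$h^{(i)}=\operatorname{sgn}(G_ih^{(i+1)}),\qquad y=G_0h^{(1)},$$

where $\operatorname{sgn}(s)$ is $1$ for $s>0$ and $0$ otherwise. We put $h^{(0)}=\operatorname{sgn}(y)$.

*Random deep net assumption:* The entries of the matrices $G_i$ are independent, and each is nonzero with probability $p=d/n$. A nonzero weight is uniform in $\{\pm1\}$ in model $\mathcal D$, and uniform in $[-1,1]$ in model $\mathcal R$.

**Theorem 1.** *Fix $\ell\ge1$ and $\epsilon>0$, and suppose that*

$$n^\epsilon\le d\le n^{1/2-\epsilon},\qquad dn^\epsilon\le k<n/2 .$$

*Given these parameters and polynomially many samples of $y$, a randomized polynomial time algorithm does the following with probability $1-o(1)$.*

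1. *In model $\mathcal D$, it outputs $G_0,\dots,G_{\ell-1}$ exactly, up to the order of the nodes in each hidden layer. It uses only $\operatorname{sgn}(y)$.*
2. *In model $\mathcal R$, for any prescribed constant $K$, it outputs a network of the same width and depth, with biases and unrestricted weights. After the top nodes are reordered, this network produces the true $y$ on all but an $n^{-K}$ fraction of top assignments. In particular, the statistical distance is at most $n^{-K}$.*

In part 2, arithmetic on real samples has unit cost.

The main theorem of [ABGM14] assumes $d=n^\gamma$ with $\gamma\le0.2$, $\gamma<1/(\ell+1)$ and $\rho_\ell(d/2)^\ell=\Theta(1)$. These imply $k=\Theta(n/d^\ell)\ge dn^\epsilon$ for small $\epsilon$, so Theorem 1 contains that range. Our exponents depend on $\ell,\epsilon,K$ and are large. Within the old range, the bounds of [ABGM14] remain better.

**Algorithmic ideas.** The children of a hidden node give a linear estimate of its value. In a dense layer the noise in this estimate is as large as the signal. However, the noise is very weakly correlated across different inputs. As a result, a product of $r$ noise terms from disjoint sets of children has expectation $n^{-\Omega(r)}$. The multilinear majority polynomial on $2r-1$ estimates errs only through such products. It therefore has nearly the same moments as the hidden node, although it can be far from that node on a typical sample.

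To find the children of a node, we guess a constant number of them and apply the same polynomial. Wrong guesses are removed by two tests. The first checks that a guess describes an event in the hidden layer. The second checks that conditioning on this event moves the children of only one node.

**Notation.** Put $\kappa=n^{-\epsilon/80}$ and $\tau=\kappa^{20}/d$, and note that $1/d\le\kappa^{80}$. *Whp* means with probability $1-o(1)$, and *w.o.p.* means with probability $1-n^{-\omega(1)}$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for every constant $c>0$ we have $|X|\le n^c|Y|$ w.o.p. All estimates are uniform over the nodes, events and functions under discussion.

## 3 Each Layer has an Encoder for Moments

Consider adjacent layers $h$ and $x=\operatorname{sgn}(Gh)$. We fix the law of $h$, and $\mathbb E,\Pr$ refer to it. The rows $g_v$ of $G$ are independent copies of a random row $g$. The symbols $\mathbb E_g$, $\Pr_g$ and the $L^q$ norms $\|\cdot\|_q$ refer to the rows.

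Write $x_g=\operatorname{sgn}\langle g,h\rangle$, $\mu_g=\mathbb Ex_g$ and $\mu_w=\mathbb Eh_w$. The centered variables are $\tilde x_g=x_g-\mu_g$ and $\tilde h_w=h_w-\mu_w$. A subscript $v$ stands for $g_v$.

**Definition 1.** The law of $h$ is *good* if it has the following properties.

- **(P1)** There are integers $m\le n$ and $m'\le(1-\Omega(1))m$ with $m'+1=O(\tau^2m^2)$ such that, except with probability $e^{-n^{\Omega(1)}}$, independent samples $h,h'$ satisfy
$$|h|,|h'|=m+O(\tau m),\qquad\langle h,h'\rangle=m'+O(\tau m).$$
- **(P2)** Every $w$ has $\mu_w=O(m/n)$ and $n^{-C}\le\mu_w\le1-n^{-C}$, for a constant $C$.
- **(P3)** For all $u\ne w$ and $a\in\{0,1\}$, we have $|\Pr[h_u=1\mid h_w=a]-\mu_u|\le n^{o(1)}\kappa^{10}$.

Section 5 shows that whp every hidden layer is good, with $m$ and $C$ known. In Sections 3 and 4 we assume that $h$ is good.

The typical number of firing parents is $\lambda=pm\le d$. Put

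$$\alpha=(1+\lambda)^{-1/2},\qquad \pi_g=\begin{cases}\alpha\mu_g(1-\mu_g)&\text{if }\lambda\ge1,\\ 1&\text{if }\lambda<1.\end{cases}$$

The quantity $\pi_g=O(\alpha)$ measures the effect of one parent on $x_g$. We bound errors relative to it, because some nodes may change value very rarely.

Let $\bar h$ have independent binary coordinates with means $\mu_w$, and put $\bar S=\langle g,\bar h\rangle$. The *influence* of $w$ is

$$\iota_{gw}=\Pr[\bar S>0\mid\bar h_w=1]-\Pr[\bar S>0\mid\bar h_w=0].$$

It vanishes when $g_w=0$, and $g_w\iota_{gw}\ge0$ always. The next lemma, proved in Appendix B, says that a random row behaves as if its parents were independent.

**Lemma 2.** *Fix $w$. The following hold over the choice of $g$.*

*(a) $\iota_{gw}\prec\pi_g$. On the event $g_w\ge0.1$ we have $\pi_g\prec\iota_{gw}$, and on the event $g_w\le-0.1$ we have $\min(1,\lambda)\pi_g\prec\iota_{gw}$. In model $\mathcal D$, also $\pi_g\prec\Pr[\bar S=0]$.*

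*(b) For each constant $c>0$, $\pi_g\ge n^{-c}\alpha$ whp, even given $g_w$. Also, $\pi_g\ge n^{-O(1)}$ with probability at least $1-n^{-2}$.*

*(c) Let $E$ be a fixed event about $h$ with $\Pr[E]\ge n^{-O(1)}$. Put $\Delta_u=\mathbb E[\tilde h_u\mid E]$ and $\delta=\max_{u\ne w}|\Delta_u|$. Then*

$$\Pr[x_g=1\mid E]=\Pr[\bar S>0]+\Delta_w\iota_{gw}+O_\prec\big((\delta+\kappa^{10})\pi_g\big).$$

Decompose $\tilde x_g=\beta_{gw}\tilde h_w+\xi_{gw}$, where

$$\beta_{gw}=\mathbb E[x_g\mid h_w=1]-\mathbb E[x_g\mid h_w=0],\qquad\xi_{gw}=x_g-\mathbb E[x_g\mid h_w].$$

Apply Lemma 2(c) to $E$, to the sure event, and, using (P3), to both values of $h_w$. This gives

$$\mathbb E[\tilde x_g\mid E]=\Delta_w\iota_{gw}+O_\prec\big((\delta+\kappa^{10})\pi_g\big),\qquad\beta_{gw}=\iota_{gw}+O_\prec(\kappa^{10}\pi_g).\tag{1}$$

**Lemma 3.** *W.o.p. over independent $h,h'$, for every value of $g_w$,*

$$\mathbb E_g[\xi_{gw}(h)\xi_{gw}(h')\mid g_w]=O(\kappa^{20}\alpha^2).$$

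*Proof.* Apply Lemma 13 of Appendix A with coordinate $w$ deleted. For pairs satisfying (P1), it shows that $\mathbb E_g[x_g(h)x_g(h')\mid g_w]$ is within $O(\tau\lambda\alpha^2)=O(\kappa^{20}\alpha^2)$ of a function of $(g_w,h_w,h'_w)$.

To pass from $x_g$ to $\xi_{gw}$, we subtract in each argument the conditional mean given coordinate $w$. This annihilates that function. By (P2) and Markov's inequality, the exceptional pairs w.o.p. contribute $n^{-\omega(1)}$ to the conditional means. ∎

**Lemma 4.** *Let $Y_1,\dots,Y_t$ be independent random functions of $h$, and let $\phi$ and $b\ge0$ be fixed functions, all bounded by $n^{O(1)}$, with $t$ constant. Suppose that $|\mathbb E_g[Y_j(h)Y_j(h')]|\le b(h)b(h')$ w.o.p. for each $j$. Then*

$$\big\|\mathbb E[\phi Y_1\cdots Y_t]\big\|_2\le\mathbb E[|\phi|b^t]+n^{-\omega(1)}.$$

*Proof.* The square of the left side is $\mathbb E_{h,h'}\big[\phi(h)\phi(h')\prod_j\mathbb E_g[Y_j(h)Y_j(h')]\big]$. ∎

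In particular, if $\Pr[E]\ge n^{-O(1)}$, then conditionally on any value of $g_w$,

$$\big\|\mathbb E[\xi_{gw}\mid E]\big\|_2=O(\kappa^{10}\alpha).\tag{2}$$

We also use an *averaging principle*. If $|\mathbb E[H\mid E]|\le n^{o(1)}b$ for all events $E$ of probability at least $n^{-O(1)}$, then $H\prec b$. To see this, take $E=\{\pm H>n^cb\}$.

**Votes.** A *rule* is a function $\sigma$ from rows to $\{0,\pm1\}$ with $\Pr_g[\sigma(g)\ne0]\le4p$. A *calibration* is a pair $(a,b)$ of multiples of $1/n$ with $0\le a\le1$ and $|b|\le1/\kappa$. For a block $B$ of $\Theta(n)$ rows, define

$$Z_B(h)=a+\frac b{|B|p\alpha}\sum_{v\in B}\sigma(g_v)\tilde x_v(h),\qquad F(h)=\mathbb E_gZ_B(h),\qquad Q=|F(1-F)|.$$

The *event* of the calibrated rule is $E=\{F>1/2\}$.

Fix an even constant $r$. Below, $Z_1,Z_2,\dots$ come from disjoint blocks. The *vote* is $\operatorname{Maj}(Z_1,\dots,Z_{2r-1})$, where $\operatorname{Maj}$ is the multilinear polynomial computing majority on $\{0,1\}^{2r-1}$. Majority is constant within Hamming distance $r-1$ of the all-zero and all-one points. Hence, for $e\in\{0,1\}$ and some coefficients $c_T(e)=O(1)$,

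$$\operatorname{Maj}(z)=e+\sum_{|T|\ge r}c_T(e)\prod_{j\in T}(z_j-e).\tag{3}$$

The *Boolean test* computes $\mathbb E\prod_{j\le r}Z_j(1-Z_{r+j})$ for $r$ disjoint families of blocks. It passes if all $r$ values are at most $\kappa^{5r}$.

**Lemma 5.** *Fix a calibrated rule and a function $\phi$ with $|\phi|\le1$. Each conclusion below holds with probability $1-O(\kappa^{2r})$ over the rows.*

*(a) If $Q\prec\kappa^{10}$, the test passes. If $\mathbb EQ^r>2\kappa^{5r}$, it fails.*

*(b) If $\mathbb EQ^r\le2\kappa^{5r}$, then $|\mathbb E[\phi\operatorname{Maj}(Z)]-\mathbb E[\phi\mathbf 1_E]|\le\kappa^{2r}$.*

*(c) Take a constant number of calibrated rules, each with $Q\prec\kappa^4$, on disjoint blocks. The bound in (b) holds for the product of their votes and the intersection of their events.*

*Proof.* By (1) and Lemma 2(a), every event $E'$ of inverse polynomial probability has $\mathbb E[\tilde x_g\mid E']\prec\alpha$. The averaging principle therefore gives $\mathbb E_g[\psi(g)\tilde x_g(h)]\prec p\alpha$ for any fixed $\psi$ with $|\psi|\le|\sigma|$. Take $\psi=\sigma$ and $\psi=\sigma^2\tilde x_g(h')$. Writing $e_j=Z_j-F$, we obtain

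$$F\prec\kappa^{-1},\qquad\mathbb E_g[e_j(h)e_j(h')]\prec\frac{\kappa^{-2}}{d\alpha}=O(\kappa^{38}).\tag{4}$$

(a) Each test statistic has mean $M=\mathbb EQ^r$. Expand it in the $e_j$ and apply Lemma 4 to each term. Up to $n^{-\omega(1)}$, its standard deviation is at most

$$\mathbb E\big[(|F|+\kappa^{18})^r(|1-F|+\kappa^{18})^r-Q^r\big]\le\mathbb E\big[(Q+\kappa^{16})^r-Q^r\big]=O(\kappa^2M+\kappa^{14r}).$$

The last step separates the cases $Q\ge\kappa^{14}$ and $Q<\kappa^{14}$.

Now use Chebyshev's inequality. If $Q\prec\kappa^{10}$, then $M\le\kappa^{9r}$, and the test fails with probability $O(\kappa^{8r})$. If $M>2\kappa^{5r}$, each of the $r$ independent statistics passes with probability $O(\kappa^4)$.

(b) Put $\omega=|F-\mathbf 1_E|$. Then $Q\ge\omega\max(\omega,1/2)$, so $\omega^t=O(Q^r)$ for $r\le t\le2r$. By (4), Lemma 4 applies to the functions $Z_j-\mathbf 1_E$ with the bound $\omega+\kappa^{18}$. Expanding by (3), the error has $L^2$ norm $O(\kappa^{5r})$. Chebyshev's inequality finishes the proof.

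(c) Expand every vote by (3). Each error term contains at least $r$ independent factors, and Lemma 4 applies to them with the bound $\kappa^3$. The error thus has $L^2$ norm $O(\kappa^{3r})$, and we again use Chebyshev's inequality. ∎

## 4 Learning a Single Layer Network

A *copy* of a layer is obtained by permuting its coordinates and complementing some of them.

**Theorem 6.** *For all constants $t,K$ there are constants $t',K'$ and a polynomial time algorithm with the following guarantee. Its input is the moments of degree at most $t'$ of a copy $\hat x$ of $x$, to accuracy $n^{-K'}$. Whp, for some copy $\hat h$ of $h$, it outputs all the moments*

$$\mathbb E\prod_{w\in T}\hat h_w\quad\text{and}\quad\mathbb E\Big[\hat x_v\prod_{w\in T}\hat h_w\Big],\qquad|T|\le t,$$

*to accuracy $n^{-K}$.*

The task is to find one rule for each hidden node. Call the layer *thin* if $\lambda<\kappa$. Negative edges have little effect in a thin layer, and we postpone them to Section 6. Accordingly, put $s^\circ=\max(s,0)$ and $D=d/2$ in a thin layer, and $s^\circ=s$ and $D=d$ otherwise.

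The edge from $w$ is *visible* if $g_w^\circ\ne0$, and *strong* if $|g_w^\circ|\ge0.1$. These events have probabilities $D/n$ and at least $0.9D/n$. A rule $\sigma$ *belongs to $w$* if there is a fixed $o\in\{\pm1\}$ such that w.o.p. $\sigma(g)\in\{0,\,o\cdot\operatorname{sign}g_w^\circ\}$, with $\sigma(g)\ne0$ when the edge is strong. Here sign takes values in $\{0,\pm1\}$.

The *response* to a function $f$ of $h$ is

$$R_f(g)=(\mathbb E[f\tilde x_g])^\circ/\pi_g,$$

taken to be $0$ if $\pi_g=0$. For an event $E$, we write $R_E$ for the response to $\mathbf 1_E/\Pr[E]$.

The *roundings* of $R_f$ are the functions $\operatorname{sign}(R_f)\mathbf 1[|R_f|>\vartheta]$, where $\vartheta=\kappa^4(1+j/n)$ and $0\le j\le n$. Suppose we know the numbers $R_f(g_v)$ to accuracy $n^{-2}$. One of these $n+1$ thresholds is farther than $n^{-2}$ from all the estimated magnitudes. Using it, we evaluate a rounding exactly on the actual rows.

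A vector is *sharp* if at most $1.1D$ of its entries exceed $\kappa^8$ in magnitude, and at least one exceeds $\kappa$ in magnitude. Let $E_w$ be the less likely of the events $h_w=0$ and $h_w=1$.

**Lemma 7.** *Let $\Pr[E]\ge n^{-O(1)}$. Either all roundings of $R_E$ belong to one node, or w.o.p. the vector $(R_E(g_v))_v$ is not sharp. For $E=E_w$, all roundings belong to $w$ and the vector is w.o.p. sharp. Both conclusions about sharpness survive deleting $O(1)$ entries and changing the others by $n^{-2}$.*

*Proof.* Call $w$ *heavy* if $|\Delta_w|\ge\kappa^6$. In a thin layer $\Delta_w\ge-\mu_w=-O(1/d)$, so heavy nodes have $\Delta_w>0$. There are three cases.

*Two nodes are heavy.* For either one, condition on its edge being strong, and write

$$\mathbb E[\tilde x_g\mid E]=\beta_{gw}\Delta_w+\mathbb E[\xi_{gw}\mid E].$$

By (1) and Lemma 2(a), the first term has magnitude at least $n^{-o(1)}\kappa^7\pi_g$, and it is positive in a thin layer. By (2) and Lemma 2(b), the second term is whp at most $\kappa^8\pi_g$ in magnitude. Hence $\Pr_g[|R_E(g)|>2\kappa^8]\ge(1.8-o(1))D/n$. By the Chernoff bound, the vector is w.o.p. not sharp.

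*Every $|\Delta_w|$ is below $\kappa^2$.* Then (1) gives $R_E(g)\prec\kappa^2$, and the vector is again w.o.p. not sharp.

*Exactly one node $w$ is heavy, and $|\Delta_w|\ge\kappa^2$.* Then (1) gives

$$R_E(g)=(\Delta_w\iota_{gw})^\circ/\pi_g+O_\prec(\kappa^6).$$

The main term vanishes unless the edge is visible, and its magnitude is at least $n^{-o(1)}\kappa^3$ on strong edges. So every rounding belongs to $w$, with $o=\operatorname{sign}\Delta_w$.

By (P3), the event $E_w$ falls in the last case, with $|\Delta_w|\ge1/2$ and error $O_\prec(\kappa^{10})$. W.o.p. column $w$ has at most $1.1D$ visible edges and at least one strong positive edge. This gives sharpness. ∎

**Lemma 8.** *Let $\sigma$ belong to $w$, and let $r$ be large enough. Some calibration has $F-\mathbf 1_{E_w}\prec\kappa^{10}$. Any calibration with $\mathbb EQ^r\le2\kappa^{5r}$ has $Q\prec\kappa^4$, and the indicator of its event agrees w.o.p. with one of $0,1,h_w,1-h_w$.*

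*Proof.* Put $s=\mathbb E_g[\sigma\beta_{gw}]/(p\alpha)$. W.o.p. $o\sigma\iota_{gw}\ge0$, so (1) and Lemma 2(a,b) give $|s|=n^{\pm o(1)}$. By (2) and the averaging principle, $\mathbb E_g[\sigma\xi_{gw}(h)]\prec p\alpha\kappa^{10}$. Therefore

$$F=a+bs\tilde h_w+O_\prec(|b|\kappa^{10}).$$

For the first claim, take $a$ within $1/n$ of $\Pr[E_w]$, and $b$ within $1/n$ of the appropriate one of $\pm1/s$.

For any calibration, $F$ is w.o.p. within $\kappa^8$ of a number $F_{h_w}$ that depends only on $h_w$. Each value of $h_w$ has probability at least $n^{-C}$. So if $\mathbb EQ^r\le2\kappa^{5r}$, each value occurs at such an $h$ with $Q\le(4n^C)^{1/r}\kappa^5\le\kappa^4$. Thus both $F_0$ and $F_1$ are within $3\kappa^4$ of $\{0,1\}$. ∎

A *seed* is a set $A$ of $2r_0-1$ nodes of $x$, together with a function $f$ of their values. The values of $f$ are multiples of $n^{-K_0}$ in $[-n^{K_0},n^{K_0}]$. For constant $r_0,K_0$ there are polynomially many seeds.

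**Lemma 9.** *For suitable constants $r_0,K_0$, whp every $w$ has a seed $(A,f)$ with $|R_f(g_{v'})-R_{E_w}(g_{v'})|\le n^{-3}$ for all $v'\notin A$.*

*Proof.* Condition on the set of rows with $g_w\ge0.1$, and split it into groups of size $2r_0-1$. W.o.p. there are $\Omega(d)$ groups. By (1) and Lemma 2, each of these rows independently has $\beta_{vw}\ge\kappa\alpha$ whp. So w.o.p. some group $A$ consists entirely of such rows.

For $v\in A$, put

$$z_v=\mu_w+\tilde x_v/\beta_{vw}=h_w+\xi_{vw}/\beta_{vw}.$$

For any group, any subset $T$ of it, and any $v'$ outside it, Lemmas 3 and 4 give

$$\Big\|\mathbb E\Big[c_T(h_w)\tilde x_{v'}\prod_{v\in T}\xi_{vw}\Big]\Big\|_2=O\big((\kappa^{10}\alpha)^{|T|}\big).$$

There are $O(n^3)$ such expressions over all $w$. Whp none exceeds $n^2$ times this bound. By (3),

$$\mathbb E[(\operatorname{Maj}(z)-h_w)\tilde x_{v'}]=O(n^2\kappa^{9r_0}).$$

Let $f$ be $\operatorname{Maj}(z)$ or $1-\operatorname{Maj}(z)$, according to $E_w$, divided by $\Pr[E_w]$ and rounded to the grid. Whp $\Pr[E_w]$ and all $\pi_{v'}$ are at least $n^{-O(1)}$. It suffices to take $r_0$ large, and then $K_0$ large. ∎

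Call a calibration *certified* if it passes the Boolean test and the mean of its vote lies in $[n^{-C}/2,\,1-n^{-C}/2]$. Every test and vote below uses fresh, uniformly random blocks. These avoid the seeds involved and the node $v$, if any, on which $\phi$ depends.

**Step 1:** *Guess.* For every seed $(A,f)$, compute $R_f(g_v)$ for $v\notin A$ and round it. Discard the result if it has more than $2d$ nonzero entries.

**Step 2:** *Verify.* For every remaining rule and every certified calibration of it, with event $E$, estimate $R_E(g_v)$ for $v\notin A$. Use votes with $\phi=1$ and $\phi=\tilde x_v$. If the estimate is sharp, round it and keep the resulting rule.

**Step 3:** *Remove duplicates.* Group together kept rules whose supports share more than $D/2$ rows. Retain one rule from each group.

**Step 4:** *Encode.* Find a certified calibration of each retained rule. Compute the required moments from products of votes.

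*Proof of Theorem 6.* Suppose first that the input is the exact moments of $x$. Every candidate rule is specified by a seed and a constant number of grid values. Once we condition on the rows of the seed, it is a fixed function, and the remaining rows are independent of it. The number of candidates is $n^{O(1)}$, with an exponent that does not depend on $r$.

For large $r$, we may thus apply Lemmas 5 and 7 to all candidates at once. We also include the roundings of each $R_{E_w}$, paired with every set $A$, and the candidates derived from them.

*Every kept rule belongs to a node.* By the Chernoff bound, Step 1 discards all roundings with $\Pr_g[\sigma\ne0]>4p$. By Lemma 5(a,b), a certified calibration has $\Pr[E]\ge n^{-C}/3$, and its response is estimated within $n^{-2}$. Lemma 7 now applies.

*Every node has a kept rule.* On the seed from Lemma 9, Step 1 evaluates a rounding of $R_{E_w}$. This rounding belongs to $w$, so it is not discarded. The first calibration of Lemma 8 is certified by Lemma 5, and its event agrees w.o.p. with $E_w$. Its response is sharp by Lemma 7.

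Two kept rules of the same node share all but $O(1)$ of its strong edges, of which there are at least $0.8D$. Distinct columns share $o(D)$ rows. So Step 3 retains exactly one rule per node.

By Lemmas 5 and 8, Step 4 finds a calibration with $Q\prec\kappa^4$, whose event w.o.p. has indicator $h_w$ or $1-h_w$. Certification excludes the two constants. These indicators form $\hat h$. Lemma 5(c) gives the moments, with $r$ large enough for a union bound over all $t$-tuples of candidates.

Finally, consider the actual input. All expectations used are polynomials of bounded degree in the input moments, with polynomially bounded coefficients. All denominators are at least $n^{-O(1)}$, and all tests have inverse polynomial slack. Hence accuracy $n^{-K'}$ suffices.

Permuting $x$ changes nothing, since the blocks are random. In a thin layer $\mu_v=O(\lambda)<1/2$, so we first undo any complementation. In other layers, complementing $x_v$ negates both $\tilde x_v$ and the computed value of each rule at $v$. This preserves every $Z_B$, every $\pi_v$, and the family of seeds. ∎

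## 5 Correlations in a Multilayer Network

We now show that every layer is good. Appendix A proves that (P1) holds w.o.p. for layer $i$, with an explicitly computable parameter

$$m_i=\Theta\big(\min(n,kd^{\ell-i})\big).$$

For sparse layers we trace ancestors to the top, as in [ABGM14].

**Lemma 10.** *Suppose $\lambda=pm_{i+1}<1$. W.o.p. every node $v$ of layer $i$ has $\mu_v=\Omega(\lambda)$ and $1-\mu_v=\Omega(1)$. Moreover, for every non-parent $w$ in layer $i+1$, the following event has probability $\Omega(n^{-2})$: node $w$ fires, exactly one parent of $v$ fires, and that parent has positive weight.*

*Proof.* Here $\lambda=\Theta(kd^{\ell-i}/n)$. Let $A_{i+1}$ consist of $w$ and the parents of $v$, and let $A_{j+1}$ be the set of parents of $A_j$. Expose the layers from the bottom up. W.o.p. $|A_j|=O(d^{j-i})$, so $p|A_j|=O(1/k)$ for $j<\ell$.

Consequently, w.o.p. every node of $A_j$ has at least $d/4$ positive parents that are adjacent to no other node of $A_j$. Following such parents upward gives $\Omega(d^{\ell-i})$ paths from the positive parents of $v$ to distinct top nodes. It also gives a path from $w$.

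If the only firing nodes of $A_\ell$ are the ends of one or two such paths, then the firing nodes of each $A_j$ are exactly the nodes on those paths. Since $|A_\ell|k/n=O(1)$, the top assignment meets $A_\ell$ in any prescribed set of size $s\le2$ with probability $\Omega((k/n)^s)$.

The case $s=0$ bounds $1-\mu_v$. Summing over paths with $s=1$ bounds $\mu_v$. The case $s=2$ gives the last claim. ∎

**Lemma 11.** *Whp every hidden layer is good.*

*Proof.* Properties (P2) and (P3) are immediate for the top layer. Assume that layer $i+1$ is good.

A node of layer $i$ fires only if one of its at most $(2d)^{\ell-i}$ top ancestors fires. Hence $\mu_v=O(m_i/n)$. The rest of (P2) follows from Lemma 2(b) if $\lambda\ge1$, and from Lemma 10 if $\lambda<1$.

For (P3), fix the row of $v$ and let $E=\{x_v=a\}$. By Bayes' rule and (1), every $w$ satisfies

$$|\Delta_w|\le\frac{\mu_w|\beta_{vw}|}{\Pr[E]}\prec\frac\lambda d\cdot\frac{\pi_v}{\Pr[E]}.$$

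The right side is at most $\lambda\alpha/d\le d^{-1/2}$ if $\lambda\ge1$. It is $O(1/d)$ if $\lambda<1$, by Lemma 10. Any other row $g_{v'}$ is independent of $E$, so (1) gives $\mathbb E[\tilde x_{v'}\mid E]\prec\kappa^{10}$. A union bound over $v,v',a$ completes the induction. ∎

We can now apply Theorem 6 a total of $\ell$ times, starting from the empirical moments of $h^{(0)}$. The degrees and accuracies are chosen from the top layer downward. In polynomial time we obtain the moments of copies $\hat h^{(1)},\dots,\hat h^{(\ell)}$, together with the joint moments in Theorem 6, to any constant degree and any inverse polynomial accuracy.

## 6 Graph Recovery

This section proves part 1 of Theorem 1.

**Visible edges.** Compute $\beta_{vw}^\circ/\pi_v$ from the moments. By (1) and Lemma 2(a), on a visible edge this number has the sign of the weight and magnitude at least $\kappa^2$. Otherwise its magnitude is at most $\kappa^9$.

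If the layer is not thin, this determines $G_i$, with the rows and columns of complemented nodes negated. If it is thin, both $x$ and $h$ have means $o(1)$. We then undo their complementations first, and obtain the positive edges.

**Negative edges of a thin layer.** We express the non-edge test of [ABGM14] in moments. Let $Y$ be the number of firing positive parents of $v$. Consider

$$\Pr[x_v=1,\ h_w=1,\ Y=1].$$

This is zero if the edge from $w$ to $v$ is negative. By Lemma 10, it is $\Omega(n^{-2})$ if there is no edge.

The Bonferroni inequalities give

$$\Big|\mathbf 1[Y=1]-\sum_{j=1}^t(-1)^{j-1}j\binom Yj\Big|\le(t+1)\binom Y{t+1}.$$

Also,

$$\mathbb E_g\mathbb E\binom Y{t+1}\le\mathbb E(p|h|)^{t+1}\le(2\kappa)^{t+1}+n^{-\omega(1)}.$$

For a large constant $t$, the expected truncation error is therefore whp below $n^{-3}$ for every $v$. The truncated sum has degree $t$ in $h$, so the known moments distinguish the two cases.

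**Undoing complementations.** We work from the top down. Top nodes have mean $k/n\le1/2-1/(2n)$, which reveals the complemented ones.

Suppose layer $i+1$ has been corrected. For a node $v$ of layer $i$ we hold a row $\hat g$, equal to $-g_v$ if $v$ is complemented and to $g_v$ otherwise. Put $\hat S=\langle\hat g,\bar h\rangle$. By Lemma 2(c), up to $O_\prec(\kappa^{10}\pi_v)$,

$$\mathbb E\hat x_v=\begin{cases}\Pr[\hat S>0]&\text{if $v$ is not complemented},\\ \Pr[\hat S\ge0]&\text{if $v$ is complemented}.\end{cases}$$

Both values can be computed from the $\mu_w$ by dynamic programming. By Lemma 2(a), they differ by $\Pr[\bar S=0]\ge n^{-o(1)}\pi_v$, so we choose the closer one. This recovers every $G_i$ exactly. ∎

## 7 Real Weights and the Lowermost Layer

This section proves part 2 of Theorem 1. As above, we correct the top layer using its means, after which we can sample it exactly. We then build the network downward. Biases absorb the remaining complementations.

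**Hidden layers.** Suppose the layers built so far compute $\hat h=\hat h^{(i+1)}$ with error probability at most $\zeta^3$, where $\zeta$ is a prescribed inverse polynomial. For a node $v$ of layer $i\ge1$, consider the logistic loss

$$L(A)=\mathbb E\log(1+e^{A(\hat h)})-\mathbb E[\hat x_vA(\hat h)]$$

over affine functions $A$ whose coefficients are at most $n\zeta^{-2}$ in magnitude. It is well known that the labels enter this loss only through their first joint moments with the input [PNNC16]. We know those moments. We estimate the first term by running the layers already built. By Hoeffding's inequality and a net over the coefficients, polynomially many runs give a convex estimate of $L$ with uniform error $O(n^2\zeta)$.

Averaged over the weights, $\Pr[0<\langle g_v,h\rangle<2\zeta]$ is at most $\zeta$. So whp it is at most $n^2\zeta$ for all $v$. With the appropriate sign, the function

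$$\pm\,\zeta^{-1}\log(1/\zeta)\,(\langle g_v,h\rangle-\zeta)$$

is then an admissible affine function of $\hat h$ with loss at most $n^3\zeta$.

Convex minimization finds $A$ with $L(A)=O(n^3\zeta)$. The loss is nonnegative and each mistake costs at least $\log2$. Hence $\operatorname{sgn}A(\hat h)\ne\hat x_v$ with probability $O(n^3\zeta)$, and the new layer errs with probability $O(n^4\zeta)$. Since $\ell$ is constant, suitable choices of $\zeta$ for the successive layers let us compute $\hat h^{(1)}$ with error probability at most $n^{-K}/2$.

**The observed layer.** We use a theorem of Basak and Rudelson [BR17, Corollary 1.8]. For our matrix $G_0$ and $p\ge n^{\epsilon-1}$, it gives a constant $c>0$ such that, for all $s>0$, the least singular value satisfies

$$\Pr_{G_0}\big[s_{\min}(G_0)\le cs\sqrt{p/n}\big]\le s+e^{-cd}.$$

So whp each $\hat h^{(1)}_w$ is an affine function of $y$ with coefficients at most $n^2$ in magnitude.

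Step 4 also applies with $\phi=y_v/n$, since this function depends only on $h^{(1)}$ and row $v$, and its joint moments with $h^{(0)}$ can be sampled. Thus we know $\mathbb E[y_v\hat h^{(1)}_w]$. Least squares over the bounded affine functions predicts $\hat h^{(1)}_w$ from $y$ with any inverse polynomial mean squared error. By rounding the predictions, we whp recover $\hat h^{(1)}$ exactly on $N=n^{K+2}$ fresh samples.

Solve for an affine map that sends each of these vectors to its $y$. This map is exact on their affine span. Among any $N+1$ points, at most $n+1$ lie outside the affine span of the others. The expected probability mass outside the span is therefore at most $(n+1)/(N+1)$, so the mass is whp at most $n^{-K}/2$. This completes the proof of Theorem 1. ∎

## 8 A Dense Layer need not be an Autoencoder

Theorem 1 covers networks whose hidden values cannot be recovered by any method.

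**Lemma 12.** *Let $\ell\ge2$ and $k=\lceil n/2\rceil-1$. Whp the network is such that every function of $h^{(\ell-1)}$, and hence every function of $y$, equals $h^{(\ell)}$ with probability at most $e^{-n^{\Omega(1)}}$.*

*Proof.* For two typical top assignments, the inputs to a random node of layer $\ell-1$ are asymptotically Gaussian with correlation $1/2$. Both are positive with probability $1/3+o(1)$. So (P1) holds for that layer with $m\sim n/2$ and $m'\sim n/3$.

Consequently, all but $e^{-n^{\Omega(1)}}$ of its mass lies in one Hamming ball of radius $(1/3+o(1))n$. This ball has at most $2^{0.92n}$ points, and each point can be mapped to only one of the $\binom nk=2^{n-o(n)}$ top assignments. ∎

## 9 Conclusions

Random threshold networks can be learnt layer by layer without being sparse or reversible. It is enough to recover the moments of each layer from those of the layer below.

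Our analysis stops at degree $\sqrt n$, where fluctuations in the overlap of two inputs become as large as the correlation caused by one common parent. It would be interesting to pass this point, to let the depth grow with $n$, and to replace the enumeration of seeds by an algorithm with a small exponent.

## Appendix A: Random Graph Properties

Let $W_j$ be a sum of $j$ independent entries of a row. Then $\Pr_g[W_j>0]=\Theta(\min(1,pj))$.

Translating $W_j$ by any possible weight changes its law by $O((1+pj)^{-1/2})$ in total variation. In model $\mathcal D$, this holds because the law is unimodal and its largest atom has this order. In model $\mathcal R$, condition on the number $N$ of nonzero terms. For $N\ge1$ the density is unimodal with height $O(N^{-1/2})$.

**Lemma 13.** *Let $h,h'$ satisfy the estimates in (P1). The law of $(\langle g,h\rangle,\langle g,h'\rangle)$ is within $O(\tau\lambda\alpha^2)$ in total variation of the law of*

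$$(S,S')=(W_{m'}+W'_{m-m'},\ W_{m'}+W''_{m-m'}),$$

*where the three sums are independent.*

*Proof.* The law $P$ depends only on the sizes of $h\setminus h'$, $h'\setminus h$ and $h\cap h'$. We can bring these to $m-m'$, $m-m'$ and $m'$ by $O(\tau m)$ insertions and deletions, keeping the first two of order $m$.

One insertion changes $P$ by the average of

$$-\tfrac p2(T-I)(T^{-1}-I)P,$$

where $T$ translates by $(\omega,0)$, $(0,\omega)$ or $(\omega,\omega)$, and $\omega$ is a random weight. Now $P$ has two convolution factors, each the law of a pair of independent sums $W_j$ with $j=\Omega(m)$. Applying one difference to each factor bounds the change by $O(p\alpha^2)$. ∎

**Proof of (P1).** At the top, take $m_\ell=k$ and $m'_\ell=\lfloor k^2/n\rfloor$. The assumptions give $\tau k\ge n^{3\epsilon/4}\max(1,k/\sqrt n)$. So (P1) follows from Bernstein's inequality for the hypergeometric distribution.

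Given the parameters $m,m'$ of layer $i+1$, put

$$m_i=\lceil n\Pr_g[S>0]\rceil,\qquad m'_i=\lfloor n\Pr_g[S>0,\ S'>0]\rfloor.$$

Then $m_i=\Theta(n\lambda\alpha^2)=\Theta(\min(n,dm_{i+1}))$. In particular $m_i=\Omega(d^2n^\epsilon)$, and so $\tau^2m_i=\Omega(n^{\epsilon/2})$. This also gives $m'_i+1=O(\tau^2m_i^2)$.

Consider the three independent events

$$-2\sqrt\lambda\le W_{m'}\le0,\qquad W''_{m-m'}\le0,\qquad W'_{m-m'}>2\sqrt\lambda.$$

The first two have probability at least $3/8$ and $1/2$. The third has probability $\Omega(\min(1,\lambda))$, by Poisson approximation for bounded $\lambda$ and the central limit theorem for large $\lambda$. Together they force $S>0\ge S'$. Hence $m_i-m'_i=\Omega(m_i)$.

Fix a typical pair $h,h'$ in layer $i+1$. The pairs $(x_v(h),x_v(h'))$ are independent over $v$. Lemma 13 and the Chernoff bound give the estimates in (P1) for layer $i$, with failure probability $e^{-\Omega(\tau^2m_i)}$.

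By induction, the failure probability over the network and the two inputs together is $e^{-n^{\Omega(1)}}$. Markov's inequality then gives (P1) w.o.p. over the network. ∎

## Appendix B: Proof of Lemma 2

**Step 1:** *Independent parents.* By (P1) and (P2),

$$\sum_u\mu_u(1-\mu_u)=\mathbb E|h|-\mathbb E\langle h,h'\rangle=\Theta(m),\qquad\mu_u=O(\lambda/d).$$

For any fixed set $I$ of nonzero weights of positive probability, the Chernoff bound gives $\sum_{u:\,g_u\in I}\mu_u(1-\mu_u)=\Theta(\lambda)$ w.o.p. For $1\le t\le\log n$, Bernstein's inequality gives $|\mathbb E\bar S|\le t\lambda/\sqrt d$ except with probability $2e^{-\Omega(t^2)}$. Both statements also hold given $g_w$.

Let $\bar M(z)=\mathbb Ee^{z\bar S}$, and let $\Lambda=\bar M(\theta^*)$ be its minimum over real arguments. Since $(\log\bar M)''=\Theta(\lambda)$ on $[-1,1]$, the preceding bounds imply

$$|\theta^*|=O(t/\sqrt d),\qquad e^{-O(t^2\lambda/d)}\le\Lambda\le1.\tag{5}$$

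With $t=\log n$, this holds w.o.p.

We claim that part (a) holds with $\alpha\Lambda$ in place of $\pi_g$. We also claim that, for $\lambda\ge1$, w.o.p.

$$\Omega(\Lambda/\log n)\le\min(\Pr[\bar S>0],\Pr[\bar S\le0])\le\Lambda.\tag{6}$$

The upper bound is Chernoff's. For the rest, note that $|\iota_{gw}|$ is the probability that $\bar S-g_w\bar h_w$ lies in $(-g_w,0]$ if $g_w>0$, or in $(0,-g_w]$ if $g_w<0$.

Suppose $\lambda$ exceeds a large constant, and tilt the law of $\bar h$ by $e^{\theta^*\bar S}$. With or without coordinate $w$, the sum then has mean $O(1)$, variance $\Theta(\lambda)$, and independent bounded terms. Its characteristic function has modulus at most

$$\exp\Big(-\Omega(1)\sum_u\mu_u(1-\mu_u)(1-\cos sg_u)\Big).$$

This is $e^{-\Omega(\lambda s^2)}$ on $[-\pi,\pi]$ in model $\mathcal D$. In model $\mathcal R$ the same bound holds on any fixed bounded interval, as one sees by keeping only the small weights.

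The usual Fourier proof of the local limit theorem now applies. It gives tilted probability $\Theta(\alpha)$ to each integer in $[-\sqrt\lambda,\sqrt\lambda]$ in model $\mathcal D$, and to each subinterval of length between $0.1$ and $1$ in model $\mathcal R$. Within distance $1/|\theta^*|$ of zero, undoing the tilt multiplies probabilities by $\Theta(\Lambda)$. This proves the claim about (a). Summing over unit intervals on either side of zero, up to distance $\min(\sqrt\lambda,1/|\theta^*|)$, proves (6).

If instead $\lambda=O(1)$, then $\alpha\Lambda=\Theta(1)$ and every $\mu_u$ is $o(1)$. With probability $\Omega(1)$, no parent fires. With probability $\Omega(\lambda)$, exactly one parent fires, it is not $w$, and its weight is $1$ in model $\mathcal D$ or lies in $(0,0.1]$ in model $\mathcal R$. These two events give both claims.

**Step 2:** *Low frequencies.* Intersect $E$ with $\{|h|\le2m\}$. This changes conditional probabilities by $e^{-n^{\Omega(1)}}$, which is harmless by (5).

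Let $M_E(z)=\mathbb E[e^{z\langle g,h\rangle}\mid E]$. Let $M_w(z)$ be the same transform under the product law with $\mu_w$ replaced by $\mu_w+\Delta_w$. Under that law the node fires with probability $\Pr[\bar S>0]+\Delta_w\iota_{gw}$. So we must compare $M_E$ with $M_w$.

Fix $\theta\in(\mathbb Z+\frac12)/\sqrt d$ with $|\theta|=O(\log n/\sqrt d)$. Put $z=\theta+\mathrm is$ and $\hat z=\min(|z|,1)$. The frequency $s$ ranges over $[-\pi,\pi]$ in model $\mathcal D$ and over $\mathbb R$ in model $\mathcal R$. Call $s$ *low* if $\lambda\min(s^2,1)\le\log^4n$. In that case $\lambda\hat z^2=O(\log^4n)$.

For low $s$, put

$$b_u=\frac{e^{zg_u}-1}{1+\mu_u(e^{zg_u}-1)},\qquad C_T=\mathbb E\Big[\prod_{u\in T}\tilde h_u\,\Big|\,E\Big].$$

The denominators are $1+o(1)$. Indeed, $\hat z\prec d^{-1/4}$ if $\lambda\ge\sqrt d$, while $\mu_u=O(d^{-1/2})$ otherwise. The $b_u$ are independent, and the symmetry of the weights gives

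$$|b_u|=O(\hat z),\qquad\mathbb E_g|b_u|^2=O(p\hat z^2),\qquad|\mathbb E_gb_u|=O(p\hat z^2).\tag{7}$$

We have $e^{z\langle g,h\rangle}=\bar M(z)\prod_u(1+\tilde h_ub_u)$ and $M_w=\bar M\cdot(1+\Delta_wb_w)$. Therefore

$$M_E-M_w=\bar M\sum_{t\ge1}Y_t,\qquad Y_t=\sum_{|T|=t,\ T\ne\{w\}}C_T\prod_{u\in T}b_u.\tag{8}$$

*The coefficients.* Draw $h,h'$ independently given $E$, and put $a_u=\tilde h_u\tilde h'_u$. By (P1) and Markov's inequality, the four inner products $\langle h,h'\rangle$, $\langle h,\mu\rangle$, $\langle\mu,h'\rangle$ and $\langle\mu,\mu\rangle$ all equal $m'+O(\tau m)$, except with probability $e^{-n^{\Omega(1)}}$. In that case

$$\Big|\sum_ua_u\Big|=O(\tau m),\qquad\sum_ua_u^2\le\langle h+\mu,h'+\mu\rangle=O(\tau^2m^2).$$

The same bounds hold after removing a set $J$ of constantly many coordinates.

Use the inequality

$$\Big|\prod_u(1+\zeta a_u)\Big|\le\exp\Big(|\zeta|\Big|\sum_ua_u\Big|+|\zeta|^2\sum_ua_u^2\Big)$$

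and Cauchy's estimate on $|\zeta|=1/(\tau m)$. They bound the $j$th elementary symmetric polynomial of the $a_u$ by $O(\tau m)^j$. Since $C_T^2=\mathbb E\prod_{u\in T}a_u$, for $t\le\log^5n$ we obtain

$$\sum_{T\supseteq J,\ |T|=t}C_T^2\le O(\tau m)^{t-|J|}.\tag{9}$$

The exceptional pairs contribute only $n^te^{-n^{\Omega(1)}}$.

*Constant degrees.* We use an iteration in the spirit of Kim and Vu [KV00]. Rosenthal's inequality in Hilbert space [Pin94] states that independent centered vectors $X_u$ satisfy, for $q\ge2$,

$$\Big\|\sum_uX_u\Big\|_q\le O_q(1)\Big[\Big(\sum_u\|X_u\|_2^2\Big)^{1/2}+\big\|\max_u|X_u|\big\|_q\Big].$$

Put $V=p(1+d\hat z^2)$. Apply this inequality with (7), and bound the means by Cauchy–Schwarz. For fixed vectors $f_u$ we get

$$\Big\|\sum_ub_uf_u\Big\|_q\le O_q(\hat z)\Big[\Big(V\sum_u|f_u|^2\Big)^{1/2}+\max_u|f_u|\Big].\tag{10}$$

For $q=2$, the maximum can be omitted.

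Color the coordinates at random with $t$ colors. Then $Y_t$ is $t^t/t!\le e^t$ times the average of its subsum over the sets that contain every color. Apply (10) to one color class at a time. Treat each sum of squares as a norm in a direct sum, and use $\|\max_u|X_u|\|_q\le n^{1/q}\max_u\|X_u\|_q$. Since $q$ may be increased at will, for all constants $t,q$ this gives

$$\|Y_t\|_q\le n^{o(1)}\hat z^t\max_J\Big(V^{t-|J|}\sum_{T\supseteq J}C_T^2\Big)^{1/2},$$

where $T$ ranges over the sets appearing in $Y_t$.

Now $V\tau m\le\kappa^{20}(1+\lambda\hat z^2)\prec\kappa^{20}$. By (9), the terms with $|J|<t$ are at most $n^{o(1)}\kappa^{10}$. The remaining terms are the numbers $|C_T|$, and there are three cases.

- If $t=1$, then $|C_T|\le\delta$.
- If $t\ge2$ and $\lambda\ge\sqrt d$, then $|C_T|\le1$ and we have a spare factor $\hat z\prec\kappa^{20}$.
- If $t\ge2$ and $\lambda<\sqrt d$, choose $u\in T\setminus\{w\}$. Then $|C_T|\le\mathbb E[|\tilde h_u|\mid E]\le\delta+O(d^{-1/2})$.

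In every case,

$$\|Y_t\|_q\le n^{o(1)}\hat z\,(\delta+\kappa^{10}).\tag{11}$$

*Large degrees.* For $t\le\log^5n$, the same iteration with $q=2$ gives $\|Y_t\|_2\le O(V\tau m)^{t/2}\le\kappa^{9t}$.

For larger $t$, fix $h\in E$ and $|\zeta|=2$. Since $\sum_u|\tilde h_u|=O(m)$, (7) gives

$$\mathbb E_g\prod_u|1+\zeta\tilde h_ub_u|^2\le e^{O(\lambda\hat z^2)}.$$

Cauchy's estimate then yields $\|Y_t\|_2\le2^{-t}e^{O(\log^4n)}$. Thus, for every constant $t_0$,

$$\Big\|\sum_{t>t_0}Y_t\Big\|_2=O(\kappa^{9t_0}).\tag{12}$$

**Step 3:** *High frequencies.* Write $\mathbb E_g|M_E(z)|^2$ as an average, over two inputs, of a product over coordinates. Every factor has modulus at most $e^{O(p\theta^2)}$. A coordinate where the inputs differ gains a further factor $e^{-\Omega(p\min(s^2,1))}$.

Except with probability $e^{-n^{\Omega(1)}}$, there are $\Omega(m)$ such coordinates. The same is true under the modified product law. Hence, when $s$ is not low,

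$$\|M_E(z)\|_2+\|M_w(z)\|_2\le e^{-\Omega(\log^4n)}.\tag{13}$$

**Step 4:** *Inversion.* In model $\mathcal D$, the difference between the two firing probabilities is exactly

$$\frac1{2\pi}\int(M_E-M_w)(z)\,\Phi(z)\,ds,\qquad\Phi(z)=\frac1{e^z-1}.\tag{14}$$

This kernel satisfies

$$\int|\Phi|\,ds=O(\log^3n),\qquad\int_{\text{low}}\hat z|\Phi|\,ds\le n^{o(1)}\alpha.\tag{15}$$

Insert (8), use $|\bar M(z)|\le\bar M(\theta)$, and integrate (11), (12) and (13) by Minkowski's inequality. The constants $q$ and $t_0$ are arbitrary. Markov's inequality therefore bounds (14) by

$$O_\prec\big(\alpha\bar M(\theta)(\delta+\kappa^{10})\big)+e^{-\Omega(\log^4n)}$$

w.o.p., simultaneously for all $\theta$ on the grid. The grid point nearest $\theta^*$ has $\bar M(\theta)=O(\Lambda)$. By (5), this proves (c) with $\alpha\Lambda$ in place of $\pi_g$.

In model $\mathcal R$, put $\varsigma=e^{-\log^3n}$ and let $U$ be independent and uniform on $[0,\varsigma]$. Let $N_0$ be the event that no parent fires. For $S=\langle g,h\rangle$, almost surely

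$$\mathbf 1[S-U>0]\le\mathbf 1[S>0]\le\mathbf 1[S+U>0]-\mathbf 1_{N_0}.$$

The outer expressions differ only when $|S|\le\varsigma$ and $N_0$ fails. Under the modified product law, the probability of this event has mean at most $\varsigma$ over $g$. So it is w.o.p. at most $\sqrt\varsigma$, and it suffices to compare the outer expressions under the two laws.

For the events $S\pm U>0$, formula (14) holds over $\mathbb R$ with $\Phi(z)=\mathbb E[e^{\pm zU}]/z$. This kernel has modulus $O(\min(|z|^{-1},\varsigma^{-1}|z|^{-2}))$, so it satisfies (15), and the same argument applies.

For $N_0$ there are two cases. If $\lambda>\log^4n$, its probability under either law has mean $e^{-\Omega(\log^4n)}$ over $g$. If $\lambda\le\log^4n$, repeat Step 2 with $\mathbf 1[g_u=0]$ in place of $e^{zg_u}$ and with $\hat z=1$. Estimate (7) still holds, so the two probabilities of $N_0$ differ by $O_\prec(\delta+\kappa^{10})$. This suffices, because here $\alpha\Lambda=n^{-o(1)}$. Thus (c) holds in both models with $\alpha\Lambda$ in place of $\pi_g$.

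Finally, apply this result to the sure event and use (6). For $\lambda\ge1$ it shows that $\pi_g\prec\alpha\Lambda\prec\pi_g$. For $\lambda<1$, both quantities are $\Theta(1)$. This proves (a) and (c). Part (b) follows from (5), with $t=\log^{1/4}n$ for its first statement and $t$ a large multiple of $\sqrt{\log n}$ for its second. ∎
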